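\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\CZ}{\mathcal{CZ}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\mathcal{B}_p}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\viol}{viol}
\newcommand{\rk}{\operatorname{rank}_+}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{eg}{Example}

\title{The Size--Accuracy Trade-off for the Minkowski Difference of Constrained Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward reachability analysis under disturbances requires subtracting a set $\Z$ from a constrained zonotope $\CZ$. This paper asks how many generators are needed to represent a set between $\CZ\ominus\alpha\Z$ and $\CZ\ominus\Z$, for a given $\alpha\ge1$. Let $\CZ$ have $N$ generators, let $\Z$ be an origin-centered zonotope with $p$ generators, and put $\kappa(\alpha)=1-H(\frac12-\frac1{2\alpha})$, where $H$ is the binary entropy. We give a representation of $\CZ$ with $O(p^62^{\kappa(\alpha)p}N)$ generators, built without its facets, on which the two-step approach of Yang, Zhang, Jeannin and Ozay returns such a set. Our main results are unconditional lower bounds that apply to every method. They hold for worst-case zonotopic minuends, whose dimension may exceed that of $\Z$. If $\Z$ is a cube and $N\ge\max\{p,4^{\kappa(\alpha)p}\}$, the above size is optimal up to a factor polynomial in $p$ and $\log N$. An analogous result holds for each symmetric convex subtrahend. For minuends with polynomially many generators, any fixed $\eta\in(0,1]$ and large $p$, the exact difference can need $2^{(1-\eta)p}$ generators, and accuracy $\alpha$ can need $2^{\Omega(p/\alpha^{3+\eta})}$.
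\end{abstract}

\section{Introduction}

\subsubsection{Backward Reachability Analysis}
A backward reachable set (BRS) collects the states from which a controller can force a system into a target, whatever the disturbance does. For linear systems, each step of the BRS recursion subtracts the disturbance set in the sense of Minkowski \cite{BR}. The result is the input of the next step, so both its accuracy and the size of its representation matter.

\subsubsection{Minkowski Difference of Constrained Zonotopes}
Constrained zonotopes \cite{Scott} describe polytopes by a constrained generator representation (CG-Rep), in which linear images, sums and intersections are cheap. The Minkowski difference is the difficult operation. Yang, Zhang, Jeannin and Ozay \cite{YZJO} showed that a polynomial-size CG-Rep of the difference cannot be computed in polynomial time unless P $=$ NP. They under-approximate it by a two-step approach based on one linear program. Their Theorem~3 says that this approach is exact on a rich CG-Rep of the minuend, which has a generator for every facet. They leave the trade-off between richness and accuracy as future work. Vinod, Weiss and Di~Cairano \cite{VWD} replace the linear program by least squares and admit symmetric convex subtrahends; their exactness condition again amounts to a halfspace description of the minuend. An extension to constrained convex generators is given in \cite{SV}.

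A second line of work intersects translates of the minuend. This gives the exact difference with $2^pN$ generators when the minuend has $N$ generators and the subtrahend has $p$ \cite{Althoff,RK}. One may also first enclose the subtrahend in a polytope with few vertices \cite{WKBA}. Such polytopes are well studied \cite{Barvinok}, and for zonotopes they can be found by sampling \cite{KN,ERRS}. These works do not say whether some other construction could be much smaller.

\subsubsection{Extended Formulations}
A CG-Rep is a linear extended formulation, so its size can be bounded below by a nonnegative rank \cite{Yann,BFPS}. Lifting theorems \cite{CLRS,GLMWZ,KMR} obtain such bounds from constraint systems that are unsatisfiable but look satisfiable locally. We follow this route. The main task is to design systems that can be encoded in a Minkowski difference and that stay hard when the subtrahend is inflated.

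\subsubsection{Contributions}
Call $\D$ an $\alpha$-approximation if $\CZ\ominus\alpha\Z\subseteq\D\subseteq\CZ\ominus\Z$. Let $v(\Z,\alpha)$ be the least number of vertices of a polytope between $\Z$ and $\alpha\Z$. Our results are the following. The lower bounds use no complexity assumption. They are attained by unconstrained zonotopic minuends, in a space that may be larger than the span of $\Z$.

\emph{i)} For a zonotope $\Z$, we enrich the CG-Rep of the minuend to at most $(v(\Z,\alpha)+1)N+2p+1$ generators so that the unmodified two-step approach returns an $\alpha$-approximation (Theorem~\ref{thm:upper}). This extends \cite[Theorem 3]{YZJO} from exactness to every accuracy, and it needs no facets of the minuend.

\emph{ii)} We show that no method does substantially better on large minuends. For \emph{every} symmetric convex body $\Z\subseteq\R^d$, every $\eta\in(0,1]$ and every $N\ge d$, some minuend with at most $N$ generators forces $N\min\{v(\Z,(1+\eta)\alpha),\sqrt N\}$ generators, up to a factor polynomial in $d$, $\log N$ and $1/\eta$. For the $p$-cube and $N\ge\max\{p,4^{\kappa(\alpha)p}\}$, the optimal growth factor is therefore $2^{\kappa(\alpha)p}$, up to a factor polynomial in $p$ and $\log N$ (Theorem~\ref{thm:tight}).

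\emph{iii)} For the $p$-cube with $p$ large, any fixed $\eta\in(0,1]$ and minuends of size polynomial in $p$, we prove the lower bounds $2^{(1-\eta)p}$ for exactness and $2^{\Omega(p/\alpha^{3+\eta})}$ for accuracy $\alpha$ (Theorem~\ref{thm:poly}). So the polynomial-size CG-Reps that are hard to compute by \cite[Proposition 1]{YZJO} need not exist at all, even if an error $\alpha=p^{c}$ with a fixed $c<1/3$ is allowed.

\section{Notations \& Preliminaries}

We write $[m]=\{1,\dots,m\}$, $\log=\log_2$ and $H(x)=-x\log x-(1-x)\log(1-x)$. Absolute values of vectors and matrices are taken entrywise. A \emph{constrained zonotope} with $N$ \emph{generators} is a set
\[
\langle G,c,A,b\rangle=\{c+G\theta\mid\theta\in[-1,1]^N,\ A\theta=b\},
\]
and the tuple is a CG-Rep of it. Without equations, it is a \emph{zonotope} $\langle G,c\rangle$. We put $\cube=[-1,1]^p$ and $\mathcal S\ominus\mathcal R=\{x\mid x+\mathcal R\subseteq\mathcal S\}$.

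A \emph{symmetric convex body} is a compact convex set $\Z=-\Z\subseteq\R^d$ with nonempty interior. Its support function $h_\Z(g)=\max_{z\in\Z}g^\top z$ is a norm. Any subset of the unit ball of a norm on $\R^d$ contains a $\delta$-net with at most $(1+2/\delta)^d$ points. The \emph{nonnegative rank} $\rk M$ is the least number of nonnegative rank-one matrices with sum $M$.

\begin{lem}[From \cite{Scott,WKBA}]\label{lem:int}
If $\CZ$ has $N$ generators, then $\CZ\ominus\conv\{z_1,\dots,z_v\}=\bigcap_j(\CZ-z_j)$, and this set has a CG-Rep with $vN$ generators.
\end{lem}

\begin{lem}[From \cite{Yann,BFPS}]\label{lem:yann}
Let $\D$ have a CG-Rep with $R$ generators. Suppose that the inequalities $\xi_i^\top x\ge1$ hold on $\D$ and that the points $x_j$ lie in $\D$. Then the matrix $(\xi_i^\top x_j-1)_{ij}$ has nonnegative rank at most $2R+1$.
\end{lem}
Indeed, by linear programming duality, each $\xi_i^\top(c+G\theta)-1$ agrees on $\{A\theta=b\}$ with a nonnegative combination of the functions $1$ and $1\pm\theta_l$.

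\begin{lem}[Bonami's inequality; {\cite[Theorem 9.21]{OD}}]\label{lem:bon}
If $Y$ is a polynomial of degree at most $j$ in independent uniform signs and $s\ge2$, then $(\E|Y|^s)^{1/s}\le(s-1)^{j/2}(\E Y^2)^{1/2}$.
\end{lem}

\section{Problem Description}

Let $\Z$ be compact, convex and symmetric. Translating $\Z$ only translates the difference, so we center $\Z$ at the origin. For $\alpha\ge1$, a constrained zonotope $\D$ is an \emph{$\alpha$-approximation} of $\CZ\ominus\Z$ if
\[
\CZ\ominus\alpha\Z\ \subseteq\ \D\ \subseteq\ \CZ\ominus\Z .
\]
The case $\alpha=1$ is exactness. This error does not accumulate in the BRS recursion of a linear system. All operations there are monotone, so if each difference is replaced by an $\alpha$-approximation, the computed sets stay between the BRSs for the disturbance sets $\alpha\Z$ and $\Z$.

For $\CZ=\langle G,c,A,b\rangle$ and $\Z=\langle G',0\rangle$, the \emph{two-step approach} of \cite{YZJO} first solves
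\begin{equation}\label{eq:lp}
\min_\Gamma\ \textstyle\sum_{l,i}|\Gamma_{li}|\quad\text{s.t.}\quad G\Gamma=G',\quad A\Gamma=0,\quad|\Gamma|\one\le\one .
\end{equation}
It then returns $\{c+G\theta\mid A\theta=b,\ |\theta|\le\one-|\Gamma|\one\}$, which has as many generators as the given CG-Rep.

We regard $\Z\subseteq\R^d$ as the subset $\Z\times\{0\}$ of $\R^n$ for any $n\ge d$. Let $S(N,\Z,\alpha)$ be the least $R$ such that, for every $n\ge d$ and every $\CZ\subseteq\R^n$ with at most $N$ generators, $\CZ\ominus\Z$ has an $\alpha$-approximation with at most $R$ generators. Recall that $v(\Z,\alpha)$ is the least number of points of $\alpha\Z$ whose convex hull contains $\Z$. For $N\ge d$,
\begin{equation}\label{eq:triv}
N\ \le\ S(N,\Z,\alpha)\ \le\ N\,v(\Z,\alpha).
\end{equation}
The upper bound is Lemma~\ref{lem:int}. For the lower bound, take a large cube in $\R^N$ as the minuend, so that every $\alpha$-approximation has dimension $N$. Two questions arise.
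\begin{itemize}
\item[C1)] Can the two-step approach reach the upper bound in \eqref{eq:triv} through an enrichment of its input?
\item[C2)] Where between these two bounds does $S(N,\Z,\alpha)$ lie?
\end{itemize}
Sec.~\ref{sec:upper} answers C1). Sec.~\ref{sec:tools} develops tools for C2), which we apply to large minuends in Sec.~\ref{sec:tight} and to polynomial-size minuends in Sec.~\ref{sec:poly}.

\section{Enriching the CG-Rep of $\CZ$}\label{sec:upper}

\subsection{The Enriched CG-Rep}

Let $\CZ=\langle G,c,A,b\rangle$ have $N$ generators, and let $\{0\}\ne\Z=\langle G',0\rangle\subseteq\mathcal P=\conv\{z_1,\dots,z_v\}$. After merging columns, we may assume that the columns $g'_1,\dots,g'_p$ of $G'$ are nonzero and pairwise non-parallel. Choose $\rho>0$ such that every column of $\rho G$ and of $\rho G'$ has Euclidean norm at most $1/2$, and put $\rho_i=\rho\|g'_i\|_2$.

The new generator coefficients are $\theta^0,\dots,\theta^v\in[-1,1]^N$, $\tau\in[-1,1]$ and $s^+,s^-\in[-1,1]^p$. We abbreviate $\omega_i=(s_i^+-s_i^-)/\rho_i$. The represented point is $c+G\theta^0+G'\omega$, and the equations are
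\begin{equation}\label{eq:rep}
A\theta^j=b\ \ (0\le j\le v),\qquad G\theta^j=G\theta^0+\tau z_j\ \ (j\in[v]),\qquad s_i^++s_i^-=\rho_i\tau-2\ \ (i\in[p]).
\end{equation}

\begin{prop}\label{prop:rep}
This is a CG-Rep of $\CZ$. For it, the program \eqref{eq:lp} has a unique minimizer, and the two-step approach returns $\CZ\ominus\mathcal P$.
\end{prop}

\begin{proof}
By \eqref{eq:rep}, $s_i^\pm=\frac{\rho_i}2(\tau\pm\omega_i)-1$. Hence $s_i^\pm\ge-1$ means $|\omega_i|\le\tau$. This gives $\tau\ge0$ and $G'\omega\in\tau\mathcal P$, so the represented point is a convex combination of the points $c+G\theta^j\in\CZ$. Conversely, $\tau=0$, $\omega=0$ and $\theta^j=\theta^0$ give every point of $\CZ$.

Column $i$ of a feasible $\Gamma$ is a solution $(\dot\theta^j,\dot\tau,\dot s^\pm)$ of the homogeneous version of \eqref{eq:rep} with $G\dot\theta^0+G'\dot\omega=g'_i$. Its $\ell_1$ norm is at least
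\[
\|\dot\theta^0\|_1+\sum_l\rho_l|\dot\omega_l|\ \ge\ \tfrac12\|\dot\theta^0\|_1+\rho\Big(\|G\dot\theta^0\|_2+\sum_l\|\dot\omega_lg'_l\|_2\Big)\ \ge\ \rho_i .
\]
If the norm equals $\rho_i$, then $\dot\tau$ and all $\dot\theta^j$ vanish, and each $\dot\omega_lg'_l$ is a nonnegative multiple of $g'_i$. So $\dot\omega$ is the $i$th unit vector, and the only nonzero entries of the column are $\dot s_i^\pm=\pm\rho_i/2$. These $p$ columns form a feasible $\Gamma$, which is therefore the unique minimizer.

The second step only tightens the bounds on $s^\pm$, to $|s_i^\pm|\le1-\rho_i/2$. This forces $\tau\pm\omega_i\ge1$, that is, $\tau=1$ and $\omega=0$, and these values satisfy the tightened bounds. The output is $\{x\in\CZ\mid x+z_j\in\CZ\text{ for all }j\}$. It equals $\CZ\ominus\mathcal P$ because $0\in\mathcal P$.
\end{proof}

\subsection{Choosing the Points}

Define
\[
\kappa(\alpha)=1-H\big(\tfrac12-\tfrac1{2\alpha}\big).
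\]
Then $\kappa(1)=1$ and $\kappa(\alpha)=\Theta(\alpha^{-2})$. This is the rate--distortion function of a fair coin \cite{CT}. The next proposition combines the covering argument behind that function with the sampling idea of \cite{KN,ERRS}.

\begin{prop}\label{prop:cube}
For all $p\ge1$ and $\alpha\ge1$, we have $2^{\kappa(\alpha)p}\le v(\cube,\alpha)\le9p^62^{\kappa(\alpha)p}$.
\end{prop}

\begin{proof}
Write $\kappa=\kappa(\alpha)$ and $x=\frac12-\frac1{2\alpha}$. A finite set $U\subseteq\cube$ satisfies $\cube\subseteq\alpha\conv U$ if and only if every $g$ has some $u\in U$ with $g^\top u\ge\|g\|_1/\alpha$. For fixed $u\in\cube$ and uniform $g\in\{\pm1\}^p$, this inequality has probability at most $\inf_{t\ge0}(e^{-t/\alpha}\cosh t)^p=2^{-\kappa p}$. The lower bound follows.

For the upper bound, we use that $H$ is subadditive and that $H(y)\le y\log(e/y)$, where the right side increases on $(0,1]$. If $px<1$, take all $2^p\le ep2^{\kappa p}$ vertices. Otherwise put $j=\lfloor px\rfloor-1$. Since $x-j/p<2/p$,
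\[
\binom pj\ge\frac{2^{pH(j/p)}}{p+1}\ge\frac{2^{pH(x)}}{(p+1)(ep/2)^2}\ge\frac{2^{pH(x)}}{4p^3}.
\]
Let $\|g\|_1=1$, and assume $g\ge0$ by symmetry. If $u\in\{\pm1\}^p$ has $j$ negative entries, then the mean of $g^\top u$ over the cyclic shifts of $u$ is $1-2j/p\ge1/\alpha+2/p$, so some shift reaches this value. Thus a uniform $u\in\{\pm1\}^p$ satisfies $g^\top u\ge1/\alpha+2/p$ with probability at least $2^{-\kappa p}/(4p^4)$.

Take a $(2/p)$-net of the $\ell_1$ sphere with at most $(p+1)^p\le e^{p^2}$ points, and let $U$ consist of $\lceil8p^62^{\kappa p}\rceil$ independent uniform sign vectors. With probability at least $1-e^{-p^2}$, every net point has such a $u$ in $U$. Then $\cube\subseteq\alpha\conv U$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\CZ$ have $N$ generators, let $\Z=\langle G',0\rangle$ have $p$ generators, and let $\alpha\ge1$. Then $\CZ$ has a CG-Rep with at most
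\[
(v(\Z,\alpha)+1)N+2p+1=O\big(p^62^{\kappa(\alpha)p}N\big)
\]
generators on which the two-step approach returns an $\alpha$-approximation of $\CZ\ominus\Z$.
\end{thm}

\begin{proof}
If $\Z=\{0\}$, the given CG-Rep works. Otherwise apply Proposition~\ref{prop:rep} with $\Z\subseteq\mathcal P\subseteq\alpha\Z$. Since $\Z=G'\cube$, we have $v(\Z,\alpha)\le v(\cube,\alpha)$, and Proposition~\ref{prop:cube} applies.
\end{proof}

\section{Complexity Analysis}\label{sec:tools}

A \emph{constraint system} is a simple graph $([\nu],E)$ with a set $\Sigma$ of $q$ labels and, for each edge, a set of allowed label pairs. We always take $q\ge2$ to be a power of two. For $z\in\Sigma^\nu$, let $\viol(z)$ count the violated edges. The system is \emph{$k$-consistent} if there are distributions $\lambda_I$ on $\Sigma^I$, for $I\subseteq[\nu]$ with $|I|\le k$, which agree under taking marginals and are supported on labelings that satisfy all edges inside $I$.

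Let $m_1,\dots,m_\nu$ be positive multiples of $q$, with maximum $m$. A \emph{table} $X$ is a tuple of maps $X_i:[m_i]\to\Sigma$. For $y\in\prod_i[m_i]$, write $X(y)=(X_i(y_i))_i$. For $\varepsilon\in(0,1]$, define the matrix
\[
M_\varepsilon(y,X)=\viol(X(y))-\varepsilon .
\]
We first realize a multiple of $M_\varepsilon$ as a slack matrix of every $\alpha$-approximation. Then we bound its nonnegative rank.

\subsection{From Constraint Systems to Zonotopes}

A \emph{local law} $\mu$ consists of a distribution $\mu_i$ on $[m_i]$ for each vertex $i$, and a distribution $\mu_e$ on $[m_i]\times[m_j]$ with marginals $\mu_i,\mu_j$ for each edge $e=ij$. Given vectors $g_i(a)\in\R^d$ for $a\in[m_i]$, put
\[
\gamma(\mu)=\sum_{i}\sum_a\mu_i(a)g_i(a),\qquad
\phi_X(\mu)=\sum_{e=ij\in E}\mu_e\big\{(a,a')\mid(X_i(a),X_j(a'))\text{ violates }e\big\}.
\]

\begin{prop}\label{prop:red}
Let $\Z\subseteq\R^d$ be a symmetric convex body and let $\alpha\ge1$. Suppose that $h_\Z(\sum_ig_i(y_i))=1$ for all $y$, and that for some $L>0$,
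\begin{equation}\label{eq:sound}
\alpha\,h_\Z(\gamma(\mu))\le1+L\,(\phi_X(\mu)-\varepsilon)\quad\text{for all tables $X$ and all local laws $\mu$.}
\end{equation}
Then $M_\varepsilon\ge0$, and there is a zonotope $\CZ$, whose dimension and number of generators are at most $6\nu^2m^2+2d$, such that every $\alpha$-approximation of $\CZ\ominus\Z$ has at least $(\rk M_\varepsilon-1)/2$ generators.
\end{prop}

\begin{proof}
Let $\Lambda$ be the cone of nonnegative multiples of the vectors $\xi_\mu=(\gamma(\mu),1,\mu)$, where $\mu$ ranges over the local laws. It is described by the nonnegativity of the $\mu$-coordinates and by equations for the marginals, the total masses and $\gamma$. Write each equation as two inequalities. Then $\Lambda=\{\xi\mid G^\top\xi\ge0\}$, where the number of columns of $G$ is at most
\[
|E|m^2+\nu m+4|E|m+2\nu+2d\le6\nu^2m^2+2d.
\]
By Farkas' lemma, the columns of $G$ generate the cone $\mathcal K=\{x\mid\xi_\mu^\top x\ge0\text{ for all }\mu\}$.

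The right side of \eqref{eq:sound} is linear in $(1,\mu)$, so it equals $\xi_\mu^\top x_X$ for a vector $x_X$. As $\Z$ occupies the first $d$ coordinates, \eqref{eq:sound} says that $x_X+\alpha\Z\subseteq\mathcal K$. These finitely many sets are bounded. By Carath\'eodory's theorem for cones, they all lie in the zonotope $\CZ=\{G\theta\mid0\le\theta\le t\one\}$ when $t$ is large.

Let $\D$ be an $\alpha$-approximation. It contains every $x_X$. For each $y$, let $\xi_y$ be the vector of the local law concentrated at $y$. Every $x\in\D$ satisfies $x+\Z\subseteq\mathcal K$, and hence $\xi_y^\top x\ge h_\Z(\sum_ig_i(y_i))=1$. Finally, $\xi_y^\top x_X-1=L\,M_\varepsilon(y,X)$. Apply Lemma~\ref{lem:yann}.
\end{proof}

\subsection{Bounding the Nonnegative Rank}

The next result is a lifting theorem in the style of Kothari, Meka and Raghavendra \cite{KMR}. Their Theorem~1.7 loses an unspecified constant factor in the exponent, which would hide $\kappa(\alpha)$, so we prove the version that we need. The partition into spread pieces is from \cite{GLMWZ,GPW}, and the use of decaying Fourier coefficients is from \cite{KMR}. Testing spread pieces against a typical table is in the spirit of \cite{LMMPZ}.

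\begin{prop}\label{prop:lift}
Suppose that the system is $k$-consistent, $2\le k<\nu$, and $M_\varepsilon\ge0$. Let $j\in[k]$, $Q=\nu q/\varepsilon$ and $K=16\,Q^{7+2k/j}\log m$. Then
\[
\rk M_\varepsilon\ge Q^{-k-2}\,W,\qquad\text{where}\quad W=\min_{|I|\ge k+2-j}\ \prod_{i\in I}\frac{m_i}K .
\]
\end{prop}

\begin{proof}
Identify $\Sigma$ with $\F_2^{\log q}$. For a character $\chi=\prod_i\chi_i$ of $\Sigma^\nu$, its support is the set of $i$ with $\chi_i\ne1$, and $|\chi|$ is the size of the support. Let $\Psi=\sum_{|\chi|\le k}\lambda(\chi)\chi$, where $\lambda(\chi)$ is the mean of $\chi$ under the distribution $\lambda_I$ on its support $I$. If $f$ depends only on a set $I$ of at most $k$ labels, then $\E[\Psi f]=\E_{\lambda_I}f$, the left mean being uniform on $\Sigma^\nu$. Therefore
\begin{equation}\label{eq:psi}
\E\Psi=1,\qquad\E[\Psi\viol]=0,\qquad|\Psi|\le\textstyle\binom\nu kq^k\le Q^k .
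\end{equation}
Write $M_\varepsilon(y,X)=\sum_{l=1}^ra_l(y)b_l(X)$ with nonnegative factors and $r=\rk M_\varepsilon\le m^\nu$.

\emph{Step I: Partition.} Fix $a=a_l$, and let $\mathcal Y$ initially be the set of all $y$. While $\E_y[a1_{\mathcal Y}]>\|a\|_\infty/W$, do the following. Under the distribution proportional to $a1_{\mathcal Y}$, choose an event $\{y_I=u\}$ of probability at least $K^{-|I|}$ with $I$ inclusion-maximal; $I=\emptyset$ is allowed. Remove the \emph{piece} $\mathcal Y\cap\{y_I=u\}$ from $\mathcal Y$.

At the time of removal, $K^{-|I|}\E_y[a1_{\mathcal Y}]\le\|a\|_\infty/\prod_{i\in I}m_i$. So $\prod_{i\in I}(m_i/K)<W$, which gives $|I|\le k+1-j$. Let $\pi$ be the distribution proportional to $a$ on the piece. By maximality,
\begin{equation}\label{eq:spread}
\pi(y_J=u')\le K^{-|J|}\quad\text{for all }J\subseteq[\nu]\setminus I\text{ and all }u'.
\end{equation}
The process ends with a remainder $\mathcal Y_l$ such that $\E_y[a_l1_{\mathcal Y_l}]\le\|a_l\|_\infty/W$. Over all $l$, there are at most $m^{2\nu}$ pieces.

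\emph{Step II: Choice of the table.} Let $X$ be uniformly random. Consider a piece and a character $\chi$ whose support $J$ is nonempty and disjoint from $I$. Then $Y_\chi=\E_{y\sim\pi}\,\chi(X(y))$ is a multilinear form of degree $|J|$ in the independent uniform signs $\chi_i(X_i(\cdot))$. Its coefficients are the probabilities in \eqref{eq:spread}, so $\E Y_\chi^2\le K^{-|J|}$.

Put $s=4Q\log m$ and $\delta=Q^{-3-k/j}$, so that $K=4s/\delta^2$. By Lemma~\ref{lem:bon} and Markov's inequality, $|Y_\chi|>\delta^{|\chi|}$ has probability at most $2^{-s}\le m^{-4\nu q}$. The union of these events over all pieces and characters has probability at most $m^{3\nu-4\nu q}<m^{-2\nu q}$.

Call $X$ \emph{balanced} if each $X_i$ takes all labels equally often. The equal histogram is the most likely one among the at most $(m+1)^q\le m^{2q}$ histograms of $X_i$. So $X$ is balanced with probability at least $m^{-2\nu q}$. We can therefore fix a balanced $X$ with $|Y_\chi|\le\delta^{|\chi|}$ for all pieces and characters as above.

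\emph{Step III: Evaluation.} For a piece and $y\sim\pi$, the density of $X(y)$ relative to the uniform distribution is $f\cdot(1+\sum_\chi Y_\chi\chi)$. Here $f$ is $q^{|I|}$ times the indicator of the labels fixed on $I$, and $\chi$ ranges as in Step II. With $\zeta=Q^{-2-k/j}\le1/2$, we have $\sum_{|\chi|=i}|Y_\chi|\le(\nu q\delta)^i\le\zeta^i$.

Since $|I|\le k$, we have $\E[\Psi f]\ge0$. If $|\chi|<j$, the functions $f\cdot(1\pm\chi)$ are nonnegative and depend on at most $k$ labels, so $|\E[\Psi f\chi]|\le\E[\Psi f]$. For the other characters, $|\E[\Psi f\chi]|\le Q^k$. Thus
\[
\E_{y\sim\pi}\Psi(X(y))\ge\Big(1-\sum_{i\ge1}\zeta^i\Big)\E[\Psi f]-2Q^k\zeta^j\ge-2Q^{-2j}\ge-\varepsilon/\nu^2 .
\]
Because $X$ is balanced, $X(y)$ is uniform when $y$ is. Moreover, $M_\varepsilon\le\nu^2/2$, and so $b_l(X)\|a_l\|_\infty\le\nu^2/2$. Using \eqref{eq:psi} and summing over the pieces and the remainders, we get
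\[
-\varepsilon=\E_y\big[\Psi(X(y))M_\varepsilon(y,X)\big]\ge-\frac\varepsilon{\nu^2}\cdot\frac{\nu^2}2-\frac{rQ^k\nu^2}{2W}.
\]
Hence $r\ge\varepsilon W/(\nu^2Q^k)\ge Q^{-k-2}W$.
\end{proof}

\section{Optimality for Large Minuends}\label{sec:tight}

We first turn the covering number $v$ into a large family of directions, of which each point of $\Z$ serves only a few.

\begin{prop}\label{prop:pack}
Let $\Z\subseteq\R^d$ be a symmetric convex body, $\alpha\ge1$, $\eta\in(0,1]$ and $\ell=\lceil15d\ln(24\alpha/\eta)\rceil$. There is a list of at least $v(\Z,(1+\eta)\alpha)/\ell$ vectors $g$ with $h_\Z(g)=1$ such that, for each $z\in\Z$, at most $\ell$ entries satisfy $\alpha g^\top z\ge1-\eta/4$.
\end{prop}

\begin{proof}
Put $\delta=\eta/(8\alpha)$ and $t=d\ln(3/\delta)\ge1$, so that $\ell=\lceil15t\rceil$. Take a $\delta$-net $U$ of $\Z$ in the norm with unit ball $\Z$, and a $\delta$-net $U^*$ of $\{h_\Z=1\}$ in the norm $h_\Z$, each with at most $e^t$ points. Say that $u\in U$ \emph{covers} $g\in U^*$ if $g^\top u\ge1/\alpha-3\delta$. Every $g$ is covered by some $u$. The minimax theorem gives $\omega\in(0,1]$ and distributions on $U$ and on $U^*$ with two properties. A random $u$ covers each fixed $g$ with probability at least $\omega$. Each fixed $u$ covers a random $g$ with probability at most $\omega$.

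Draw $\lfloor t/\omega\rfloor+1$ independent points $u$. With positive probability, they cover $U^*$. Then every $g$ with $h_\Z(g)=1$ has a drawn point with $g^\top u\ge1/\alpha-4\delta\ge1/((1+\eta)\alpha)$. After scaling by $(1+\eta)\alpha$, the convex hull of the drawn points contains $\Z$. Hence $v(\Z,(1+\eta)\alpha)\le2t/\omega\le\ell/\omega$.

Now draw $\lceil1/\omega\rceil\le2/\omega$ independent vectors $g$. A fixed $u$ covers $\ell$ or more of them with probability at most $(2e/\ell)^\ell\le e^{-\ell}<e^{-t}$. Fix an outcome in which no $u\in U$ does. If $z\in\Z$ and $g^\top z\ge(1-\eta/4)/\alpha=1/\alpha-2\delta$, then a net point nearest to $z$ covers $g$. So this list has the stated property.
\end{proof}

We can now prove the main result. Its constraint system is a triangle whose constraints force a local law to spread over many of these directions.

\begin{thm}\label{thm:tight}
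There is an absolute constant $C$ such that the following hold for all $\alpha\ge1$.
\begin{itemize}
\item[i)] For every symmetric convex body $\Z\subseteq\R^d$, every $\eta\in(0,1]$ and every $N\ge d$,
\[
\frac{N\min\{v(\Z,(1+\eta)\alpha),\sqrt N\}}{\big(2d\log(2N)/\eta\big)^C}\ \le\ S(N,\Z,\alpha)\ \le\ N\,v(\Z,\alpha).
\]
\item[ii)] For every $p\ge1$ and every $N\ge\max\{p,4^{\kappa(\alpha)p}\}$,
\[
\frac{2^{\kappa(\alpha)p}N}{(2p\log(2N))^C}\ \le\ S(N,\cube,\alpha)\ \le\ 9p^6\,2^{\kappa(\alpha)p}N .
\]
\end{itemize}
Both lower bounds are attained by zonotopic minuends.
\end{thm}

\begin{proof}
i) The upper bound is \eqref{eq:triv}. Put $P=2d\log(2N)/\eta\ge2$ and $w=\min\{v(\Z,(1+\eta)\alpha),\sqrt N\}$. By the lower bound in \eqref{eq:triv}, we may assume $w\ge P^{C_0}$ for a large absolute constant $C_0$. By Auerbach's lemma, there are $u_1,\dots,u_d\in\Z$ with $\Z\subseteq d\conv\{\pm u_i\}$. Since $w>2d$, it follows that $\alpha<d$.

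Take $\ell$ from Proposition~\ref{prop:pack}, put $\varepsilon=\eta/(8\alpha\ell)$, and let $q$ be the least power of two with $q\ge1/\varepsilon$. Then $\ell$, $q$ and $1/\varepsilon$ are $P^{O(1)}$. Let $m_1$ be the largest multiple of $q$ not exceeding $w/\ell$, and let $m_2=m_3=m$ be the largest one not exceeding $\sqrt N/8$. For large $C_0$,
\[
w/(2\ell)\le m_1\le m,\qquad m\ge\sqrt N/16,\qquad54m^2+2d\le N.
\]
Let $g_1(1),\dots,g_1(m_1)$ be the first $m_1$ entries of the list in Proposition~\ref{prop:pack}, and let $g_2=g_3=0$. Use the integers modulo $q$ as labels, with $\nu=3$ and the constraints
\[
z_2=z_1,\qquad z_3=z_2,\qquad z_1=z_3+1 .
\]
The uniform distributions on the allowed pairs show that this system is $2$-consistent.

To verify \eqref{eq:sound}, fix $X$ and $\mu$. Let $\phi=\phi_X(\mu)$, and let $\sigma$ be the distribution of $X_1(a)$ for $a\sim\mu_1$. Each $\mu_e$ couples the label distributions at the ends of $e$. Going around the triangle, we see that $\sigma$ and its shift by one have total variation distance at most $\phi$. Comparing their masses on a cyclic interval gives $\sigma(i)-\sigma(i')\le\phi$ for all labels $i,i'$. Hence $\mu_1(a)\le\max\sigma\le1/q+\phi$ for all $a$. For every $z\in\Z$, Proposition~\ref{prop:pack} now yields
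\[
\alpha\,\gamma(\mu)^\top z\le1-\eta/4+\alpha\ell(1/q+\phi)\le1+\alpha\ell(\phi-\varepsilon).
\]
This is \eqref{eq:sound} with $L=\alpha\ell$. Apply Proposition~\ref{prop:lift} with $k=2$ and $j=1$. Both $Q$ and $K$ are $P^{O(1)}$, so
\[
\rk M_\varepsilon\ge m_1m^2/(Q^4K^3)\ge Nw/P^{O(1)}.
\]
Proposition~\ref{prop:red} provides a zonotope with at most $54m^2+2d\le N$ generators, and i) follows.

ii) Use i) with $\eta=1/p$, together with Proposition~\ref{prop:cube}. Replacing $\alpha$ by $(1+\eta)\alpha$ increases $\frac12-\frac1{2\alpha}$ by at most $\frac1{2p}$. By subadditivity of $H$, it decreases $\kappa(\alpha)p$ by at most $pH(\frac1{2p})\le\frac12\log(2ep)$. This loss is absorbed by enlarging $C$.
\end{proof}

\begin{rmk}
The two-step approach preserves the number of generators. So Theorem~\ref{thm:tight} also bounds the size of any CG-Rep on which that approach has accuracy $\alpha$. In the range of ii), no enrichment beats Theorem~\ref{thm:upper} in the worst case by more than a factor polynomial in $p$ and $\log N$.
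\end{rmk}

\section{Polynomial-Size Minuends}\label{sec:poly}

The triangle forces a growth factor of at most $\sqrt N$. For small minuends, we need systems that are consistent on many labels at once. Our system is random, and its consistency is proved by the bounded-width argument of Grigoriev and Schoenebeck \cite{Gri,Sch}.

Fix $\eta\in(0,1]$ and a multiple $T$ of four with $T/4-1\ge3/\eta$. Let $\ell$ and $\nu_0$ be positive integers, and let $2\le\Delta\le\nu_0$. Let $\F$ be the smallest field of characteristic two with $|\F|\ge\max\{(\Delta\ell)^2,\ell\nu_0^2\}$. The labels are the polynomials over $\F$ of degree less than $T$, so $q=|\F|^T$. Put
\[
J=(\nu_0/\Delta)(30\ell\Delta)^{-\eta/3},\qquad k=\lfloor J/(2T)\rfloor .
\]

\begin{prop}\label{prop:random}
There is a $k$-consistent system with these labels and $\nu=(\ell+1)\nu_0$ vertices that has the following property. For all sets $\mathcal L_1,\dots,\mathcal L_{\nu_0}$ of at most $\ell$ labels each, all tables $X$ and all local laws $\mu$, the numbers $\beta_i=\mu_i\{a\mid X_i(a)\in\mathcal L_i\}$ satisfy
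\[
\textstyle\sum_{i\le\nu_0}\beta_i\le9T\nu_0/\Delta+\phi_X(\mu).
\]
\end{prop}

\begin{proof}
Call the first $\nu_0$ vertices \emph{visible} and the other $\ell\nu_0$ \emph{hidden}. Assign distinct elements $t_e\in\F$ to the $\ell\nu_0^2$ visible--hidden pairs $e=ij$. Independently for each pair, make it an edge with probability $\Delta/\nu_0$, with the constraint
\[
z_i(t_e)+z_j(t_e)=b_e
\]
for a uniformly random $b_e\in\F$. Each of the next three properties fails with probability at most $1/4$.

a) \emph{For all lists $\mathcal L_i$ and all hidden labels $z_j$, fewer than $t=4T\ell\nu_0$ edges $ij$ are satisfied by $z_j$ together with some member of $\mathcal L_i$.} It suffices to consider lists of size $\ell$, so there are at most $|\F|^{t/2}$ choices. For a fixed choice, each pair is such an edge independently with probability at most $\Delta\ell/(\nu_0|\F|)$. The failure probability is at most
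\[
|\F|^{t/2}\big(e\Delta\ell/(4T|\F|)\big)^t\le(e/(4T))^t<1/4 .
\]

b) \emph{At most $16\nu_0/\Delta$ visible vertices have degree below $\Delta\ell/2$.} By Chebyshev's inequality, each has such a degree with probability at most $4/\Delta$. Now use Markov's inequality.

c) \emph{Every set of $u\le J$ vertices spans at most $Tu/4$ edges.} Such a set contains at most $u^2/4$ visible--hidden pairs. So the failure probability is at most
\[
\sum_{1\le u\le J}\Big[\frac{2e\ell\nu_0}u\Big(\frac{eu\Delta}{T\nu_0}\Big)^{T/4}\Big]^u
\le\sum_{1\le u\le J}\Big[2e\ell\Delta\Big(\frac{u\Delta}{\nu_0}\Big)^{T/4-1}\Big]^u\le\sum_{u\ge1}\Big(\frac{2e}{30}\Big)^u<\frac14 .
\]

Fix a system with a)--c). Consider an edge $ij$ whose visible label lies in $\mathcal L_i$. Either it is violated, or its hidden label satisfies it together with a member of $\mathcal L_i$. The probability of the second event depends only on $\mu_j$. Averaging a) over the hidden labels therefore gives $\sum_i\deg(i)\beta_i\le\phi_X(\mu)+t$. By b),
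\[
\sum_i\beta_i\le\frac{16\nu_0}\Delta+\frac{2(\phi_X(\mu)+t)}{\Delta\ell}\le\frac{9T\nu_0}\Delta+\phi_X(\mu),
\]
where we used $T\ge16$.

It remains to prove consistency. Take a linear combination, with nonzero coefficients, of the equations of a set $E'$ of at most $Tk$ edges. Suppose that its left side involves only labels in $I$. We claim that
\begin{equation}\label{eq:width}
|E'|\le T|I|/2 .
\end{equation}
The edges of $E'$ touch $u\le2Tk\le J$ vertices. Evaluations at up to $T$ distinct points are linearly independent functionals on $\Sigma$. So each touched vertex outside $I$ meets more than $T$ edges of $E'$, and $T(u-|I|)\le2|E'|$. By c), $|E'|\le Tu/4\le T|I|/4+|E'|/2$, which is \eqref{eq:width}.

For $|I|\le k$, let $\mathcal W_I$ consist of the combinations of at most $Tk/2$ equations whose left side involves only $I$. By \eqref{eq:width}, it is closed under addition, so it is a vector space. By \eqref{eq:width} for the empty set, no nontrivial member has zero left side. Hence the equations in $\mathcal W_I$ define a nonempty affine subspace of $\Sigma^I$. Let $\lambda_I$ be uniform on it. The projection of this subspace to $I'\subseteq I$ is defined by the members of $\mathcal W_I$ that involve only $I'$, that is, by $\mathcal W_{I'}$. So the $\lambda_I$ agree under taking marginals. Finally, the equation of each edge inside $I$ belongs to $\mathcal W_I$.
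\end{proof}

\begin{thm}\label{thm:poly}
For every $\eta\in(0,1]$, there are $C,c>0$ such that, for all sufficiently large $p$,
\begin{itemize}
\item[i)] $S(p^C,\cube,1)\ge2^{(1-\eta)p}$;
\item[ii)] $S(p^C,\cube,\alpha)\ge2^{cp/\alpha^{3+\eta}}$ for all $\alpha\ge1$.
\end{itemize}
Both bounds are attained by zonotopic minuends of dimension at most $p^C$.
\end{thm}

\begin{proof}
In both parts, all $m_i$ equal a power of two $m\ge q$. We choose a map $f:[m]\to\{\pm1\}^B$ and a number $\nu_0\le p/B$, and we reserve $\nu_0$ disjoint blocks of $B$ coordinates in $\R^p$. For $i\le\nu_0$, let $g_i(a)$ be $f(a)/(\nu_0B)$ on block $i$ and zero elsewhere. For $i>\nu_0$, let $g_i=0$. Since $h_{\cube}=\|\cdot\|_1$, the first hypothesis of Proposition~\ref{prop:red} holds. To verify \eqref{eq:sound}, it suffices to bound $\gamma(\mu)^\top w$ for $w\in\{\pm1\}^p$. We write $w_i$ for block $i$ of $w$.

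i) Let $C_1$ be a large constant depending on $\eta$, and let $q$ be the largest power of two not exceeding $p/(2C_1\log p)$. Put $\nu=\nu_0=q+1$, $B=\lfloor p/\nu\rfloor$ and $m=2^B$, so that $p^{C_1}\le m\le p^{4C_1}$. Let $f$ be a bijection. Use the complete graph, with every edge requiring distinct labels. The uniform distributions on injective labelings show that this system is $q$-consistent.

Let $a_i=f^{-1}(w_i)$ and $\delta=\sum_i(1-\mu_i(a_i))$. Two of the $q+1$ labels $X_i(a_i)$ coincide, so $\phi_X(\mu)\ge1-\delta$. If $a\ne a_i$, then $f(a)$ and $w_i$ differ in at least one sign. Hence
\[
\gamma(\mu)^\top w\le1-2\delta/p\le1+(2/p)(\phi_X(\mu)-1).
\]
This is \eqref{eq:sound} with $\alpha=\varepsilon=1$. Apply Proposition~\ref{prop:lift} with $k=q$ and $j=\lceil\eta q/4\rceil$. Then $k+2-j\ge(1-\eta/4)\nu$, $k/j\le4/\eta$ and $Q\le p^2$. So $KQ^2\le m^{\eta/4}$ for large $C_1$, and
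\[
\rk M_1\ge m^{(1-\eta/4)\nu}(KQ^2)^{-\nu}\ge m^{(1-\eta/2)\nu}\ge2^{(1-\eta/2)(p-\nu)} .
\]
Since $\nu=o(p)$, Proposition~\ref{prop:red} gives i).

ii) For a large constant $C_1$ depending on $\eta$, put
\[
m=2^{\lceil C_1\log p\rceil},\quad B=\lceil64\alpha^2\log m\rceil,\quad\nu_0=\lfloor p/B\rfloor,\quad\ell=\lceil66\alpha^2\rceil,\quad\Delta=36T\alpha .
\]
We may assume $p/\alpha^{3+\eta}\ge C_2\log p$, where $C_2$ is large in terms of $C_1$ and $\eta$. Otherwise the claim with $c\le1/C_2$ follows from \eqref{eq:triv}. Under this assumption, $\nu_0/\alpha^{1+\eta}$ is large. So $\nu_0\ge\Delta$, and the system of Proposition~\ref{prop:random} has $2\le k<\nu$ and
\begin{equation}\label{eq:k}
k=\Omega(\nu_0/\alpha^{1+\eta})=\Omega\big(p/(\alpha^{3+\eta}\log m)\big),
\end{equation}
with constants depending only on $\eta$.

Choose $f$ uniformly at random. For fixed $u\in\{\pm1\}^B$, Hoeffding's inequality bounds the probability of $f(a)^\top u>B/(4\alpha)$ by $e^{-B/(32\alpha^2)}\le m^{-2}$. The probability that some $u$ has $\ell$ such indices $a$ is at most $2^Bm^{\ell}m^{-2\ell}<1$. Fix an $f$ for which no $u$ does. Apply Proposition~\ref{prop:random} to the lists $\mathcal L_i=\{X_i(a)\mid f(a)^\top w_i>B/(4\alpha)\}$. We get
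\[
\alpha\,\gamma(\mu)^\top w\le\frac14+\frac\alpha{\nu_0}\sum_i\beta_i\le\frac12+\alpha\,\phi_X(\mu).
\]
This is \eqref{eq:sound} with $L=\alpha$ and $\varepsilon=1/(2\alpha)$.

As $\alpha,\nu_0\le p$, the numbers $\nu$, $q$ and $Q$ are bounded by a power of $p$ whose exponent depends on $\eta$ but not on $C_1$. Apply Proposition~\ref{prop:lift} with $j=\lceil k/2\rceil$. For large $C_1$, we have $m\ge q$ and $KQ^2\le\sqrt m$. Therefore
\[
\rk M_\varepsilon\ge Q^{-k-2}(m/K)^{(k+2)/2}\ge m^{(k+2)/4}\ge2m^{k/4}+1 .
\]
Proposition~\ref{prop:red} gives a zonotope of size polynomial in $p$ for which every $\alpha$-approximation has at least $m^{k/4}$ generators. Now use \eqref{eq:k}.
\end{proof}

\begin{rmk}
The set $\CZ\ominus\Z$ is the one-step BRS of $x_{t+1}=x_t+w_t$, $w_t\in\Z$, with target $\CZ$. So Theorems~\ref{thm:tight} and \ref{thm:poly} apply to every BRS algorithm that outputs a constrained zonotope, even one that never forms a Minkowski difference.
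\end{rmk}

\section{Examples}

\begin{eg}
The cross-polytope in $\R^n$ has a CG-Rep with $2n$ generators, and it has $2^n$ facets. The rich CG-Rep of \cite[Theorem 3]{YZJO} therefore has at least $n+2^n$ generators. For a subtrahend with $p$ generators, Theorem~\ref{thm:upper} makes the same two-step approach exact with at most $2n(2^p+1)+2p+1$ generators. For $n=30$ and $p=3$, this is $547$ instead of more than $10^9$. For minuends with few facets, the construction of \cite{YZJO} can be the smaller one.
\end{eg}

\begin{eg}
We have $\kappa(1.25)\approx0.531$, $\kappa(2)\approx0.189$ and $\kappa(5)\approx0.029$. In the range of Theorem~\ref{thm:tight} ii), a $25\%$ margin on a box disturbance thus lowers the optimal growth factor from $2^p$ to about $2^{0.531p}$, up to factors polynomial in $p$ and $\log N$. By Theorem~\ref{thm:poly}, no fixed margin removes the exponential growth, even for polynomial-size minuends.
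\end{eg}

\section{Conclusion \& Future Work}

We gave an enrichment of CG-Reps under which the two-step approach attains any prescribed accuracy $\alpha$. For large minuends, its growth factor is essentially the best that any method achieves in the worst case, and for the cube the exponent is $\kappa(\alpha)$. For polynomial-size minuends, the base $2$ is optimal for exactness, and the optimal size is $2^{\Theta(p)}$ for each fixed $\alpha$.

The dependence on $\alpha$ for polynomial-size minuends remains open. The exponent in our upper bound has order $p/\alpha^2$, while that in our lower bound has order $p/\alpha^{3+\eta}$. It would also be useful to know the trade-off when the subtrahend spans the whole space, and whether the growth factors must multiply over several steps of the BRS recursion.

\begin{thebibliography}{99}
\bibitem{BR} D. P. Bertsekas and I. B. Rhodes, ``On the minimax reachability of target sets and target tubes,'' \emph{Automatica}, vol. 7, 1971.
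\bibitem{Scott} J. K. Scott, D. M. Raimondo, G. R. Marseglia, and R. D. Braatz, ``Constrained zonotopes: A new tool for set-based estimation and fault detection,'' \emph{Automatica}, vol. 69, 2016.
\bibitem{YZJO} L. Yang, H. Zhang, J.-B. Jeannin, and N. Ozay, ``Efficient backward reachability using the Minkowski difference of constrained zonotopes,'' arXiv:2207.04272, 2022.
\bibitem{VWD} A. P. Vinod, A. Weiss, and S. Di Cairano, ``Projection-free computation of robust controllable sets with constrained zonotopes,'' arXiv:2403.13730, 2024.
\bibitem{SV} D. Silvestre and A. P. Vinod, ``Robust controllable set computation using constrained convex generators,'' in \emph{Proc. American Control Conference}, 2026, pp. 253--259.
\bibitem{Althoff} M. Althoff, ``On computing the Minkowski difference of zonotopes,'' arXiv:1512.02794, 2015.
\bibitem{RK} V. Raghuraman and J. P. Koeln, ``Set operations and order reductions for constrained zonotopes,'' arXiv:2009.06039, 2020.
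\bibitem{WKBA} M. Wetzlinger, N. Kochdumper, S. Bak, and M. Althoff, ``Fully-automated verification of linear systems using inner- and outer-approximations of reachable sets,'' arXiv:2209.09321, 2022.
\bibitem{Barvinok} A. Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' arXiv:1206.3993, 2012.
\bibitem{KN} S. Khot and A. Naor, ``Linear equations modulo 2 and the $L_1$ diameter of convex bodies,'' \emph{SIAM J. Comput.}, vol. 38, 2008.
\bibitem{ERRS} F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski, ``Optimal zonotope containment via adaptive Gaussian sampling,'' arXiv:2605.04183, 2026.
\bibitem{Yann} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol. 43, 1991.
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, ``Approximation limits of linear programs (beyond hierarchies),'' arXiv:1204.0957, 2012.
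\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' \emph{J. ACM}, vol. 63, 2016.
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol. 45, 2016.
\bibitem{KMR} P. K. Kothari, R. Meka, and P. Raghavendra, ``Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs,'' arXiv:1610.02704, 2016.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.
\bibitem{LMMPZ} S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, ``Lifting with sunflowers,'' in \emph{Proc. ITCS}, 2022.
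\bibitem{Gri} D. Grigoriev, ``Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity,'' \emph{Theoret. Comput. Sci.}, vol. 259, 2001.
\bibitem{Sch} G. Schoenebeck, ``Linear level Lasserre lower bounds for certain $k$-CSPs,'' in \emph{Proc. FOCS}, 2008.
\end{thebibliography}

\end{document}
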